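\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\mbG{\mathbf{G}}
\def\mbH{\mathbf{H}}
\def\mbU{\mathbf{U}}
\def\mbV{\mathbf{V}}
\def\mbW{\mathbf{W}}
\def\mbX{\mathbf{X}}
\def\mbY{\mathbf{Y}}
\def\mbZ{\mathbf{Z}}
\def\mbu{\mathbf{u}}
\def\mbv{\mathbf{v}}
\def\mbg{\mathbf{g}}
\def\mbh{\mathbf{h}}
\def\E{\mathbb{E}}
\def\cB{\mathcal{B}}
\def\cK{\mathcal{K}}
\def\ave{\mathrm{ave}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Recovery in Dithered One-Bit Matrix Completion Using Random Factor Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dithered one-bit matrix completion estimates a bounded low-rank matrix by comparing a few of its entries with random thresholds. Eamaz, Yeganegi, Hu, Sun and Soltanalian stated an error bound for every consistent estimate of an $n_1\times n_2$ matrix of rank $r$, from a number of samples of order $\epsilon^{-5/2}r\max(n_1,n_2)$. This paper gives a short, elementary proof of their theorem. We perturb the two factors of the estimate uniformly in small Euclidean balls, after which the theorem follows from a one-dimensional integral, a variance computation and a ratio of two volumes. No covering number or empirical process theory is used. The same argument reduces $\epsilon^{-5/2}$ to $\epsilon^{-1}\log(1/\epsilon)$ and improves the failure probability, with explicit constants.
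\end{abstract}

\section{Introduction}
\label{intro}
Sparse arrays and one-bit converters both lower the cost of automotive radar. Used together, they lead to the problem of completing a low-rank matrix from one-bit measurements of some of its entries \cite{source}. One-bit matrix completion has been analyzed through maximum likelihood \cite{davenport,caizhou} and, with designed dithers, through consistent reconstruction \cite{dither,scalar}. The main theorem of Eamaz, Yeganegi, Hu, Sun and Soltanalian \cite[Theorem~1]{source} is of the second kind: every bounded low-rank matrix that reproduces the observed bits is close to the true matrix.

Ruling out one wrong matrix is easy. The difficulty is to rule out all of them at once without losing a logarithm of the dimension or of the rank. The proof in \cite{source} combines Hoeffding's inequality, a covering number in Frobenius norm, a midpoint argument and the parallelogram law. It leaves out the passage from the net to the whole set, which needs an argument because a small Frobenius error may be concentrated on the sampled entries.

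Three standard methods give uniform bounds of this kind. One can round the entries of the factors \cite{kmo}, but the rounding error grows with the rank $r$, which costs a factor $\log r$ in the sample size. One can count sign patterns \cite{saj}, which requires Warren's theorem from real algebraic geometry. Finally, one can use the Rademacher complexity of the max-norm ball \cite{ss,fs,caizhou}. This requires a factorization bound for the max-norm and Grothendieck's inequality, followed by symmetrization, contraction and concentration.

In this paper, we obtain uniformity by applying Markov's inequality to a single integral over pairs of factors. A consistent matrix far from the truth would make the integrand large on average over a small copy of the domain, and hence make the whole integral large. Apart from Fubini's theorem, we use only the inequalities of Markov, Jensen and Cauchy--Schwarz, together with Maclaurin's inequality when sampling is without replacement.

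This scheme is the PAC-Bayesian change of measure \cite{mcallester}, applied to a perturbed predictor as in \cite{lst}, in the volume-ratio form that Blum and Kalai used for universal portfolios \cite{bk}. Distributions on matrix factors are used in this way in \cite{maialquier,cottet}. The closest work is that of Cottet and Alquier \cite{cottet}, who treat one-bit data with the hinge loss. Their bounds concern the prediction risk of a variational posterior, and contain the logarithm of the sample size and the magnitude of the factors. We avoid both terms by orthonormalizing one factor in an inner product that depends on the sample. The weights of this inner product are the smoothed empirical marginals of \cite{fsss}, and a related weighted estimate appears in \cite[Lemma~1]{fs}. Our contribution is to combine these ideas into a direct proof.

\underline{\emph{Notation}}: Matrices and vectors are set in bold. The rows of $\mbU,\mbV,\mbG,\mbH$ are $\mbu_i,\mbv_j,\mbg_i,\mbh_j$. We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute value of an entry. We put $(x)^+=\max\{x,0\}$ and $\sgn(0)=1$. Logarithms are natural, and $\mathcal U_{[a,b]}$ is the uniform distribution on $[a,b]$.

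\section{Low-Rank Recovery With One-Bit Measurements}
This section describes the measurement model of \cite{source}, states the guarantee, and checks that it contains \cite[Theorem~1]{source}.

\subsection{Sampling a Bounded Low-Rank Matrix}
For an integer $r\geq1$ and $\alpha>0$, the unknown matrix $\mbX$ belongs to
\begin{equation}
\cK_r=\left\{\mbY\in\mathbb C^{n_1\times n_2}\mid \operatorname{rank}(\mbY)\leq r,\ \|\operatorname{Re}(\mbY)\|_{\max}\leq\alpha,\ \|\operatorname{Im}(\mbY)\|_{\max}\leq\alpha\right\}.
\end{equation}
In the radar application, $\mbX$ is the Hankel matrix of the noiseless array response and $r$ is the number of targets. The observed positions $\Omega=((i_k,j_k))_{k=1}^{m'}$ are drawn uniformly at random. Our proof covers sampling both with and without replacement.

\subsection{One-Bit Matrix Completion}
Let $\Delta\geq2\alpha$. Let each of $(\tau^{(R)}_k)_{k=1}^{m'}$ and $(\tau^{(I)}_k)_{k=1}^{m'}$ be a sequence of independent $\mathcal U_{[-\Delta/2,\Delta/2]}$ thresholds, independent of $\Omega$. The observed bits are
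\begin{equation}
\label{bits}
\sgn\left(\operatorname{Re}(X_{i_k,j_k})-\tau^{(R)}_k\right),\qquad \sgn\left(\operatorname{Im}(X_{i_k,j_k})-\tau^{(I)}_k\right),\qquad k=1,\dots,m'.
\end{equation}
For $|x|\leq\Delta/2$ and $|\tau|<\Delta/2$, the uniform quantizer with dither $-\tau$ returns $\Delta(\lfloor (x-\tau)/\Delta\rfloor+\frac12)=\frac{\Delta}{2}\sgn(x-\tau)$. Two matrices in $\cK_r$ therefore have the same quantized samples exactly when they have the same bits.

\subsection{Theoretical Guarantees for Consistent Recovery}
The following is \cite[Definition~2]{source}, written in terms of bits.
\begin{definition}
A matrix $\bar{\mbX}\in\cK_r$ is \emph{consistent} with $\mbX$ if it produces the bits \eqref{bits} from the same positions and thresholds.
\end{definition}

\begin{theorem}
\label{main}
Let $\mbX\in\cK_r$, $\Delta\geq2\alpha$ and $\epsilon>0$, and suppose that
\begin{equation}
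\label{samples}
m'\geq r(n_1+n_2)\,\frac{\Delta}{\epsilon}\log\frac{2\Delta}{\epsilon}.
\end{equation}
Then, with probability at least $1-2e^{-\epsilon m'/\Delta}$, every $\bar{\mbX}\in\cK_r$ consistent with $\mbX$ satisfies
\begin{equation}
\label{error}
\|\mbX-\bar{\mbX}\|_{\mathrm F}\leq2\sqrt{8\epsilon\alpha n_1n_2}.
\end{equation}
\end{theorem}
Appendix~\ref{app} contains the proof.

The statement in \cite{source} is that \eqref{error} holds with probability exceeding $1-4e^{-\epsilon^2m'/\Delta^2}$ once $m'\gtrsim\epsilon^{-5/2}r\max(n_1,n_2)$. The implied constant depends on the scale, since $\epsilon$ has the units of $\Delta$. Written out, the condition used in the proof there is
\begin{equation}
\label{old}
m'\geq\tfrac12\,r(n_1+n_2)\left(\Delta/\epsilon\right)^{5/2}.
\end{equation}
To deduce that statement, put $x=\Delta/\epsilon$. If $x\leq8$, then \eqref{error} always holds, because $\|\mbX-\bar{\mbX}\|_{\mathrm F}^2\leq8\alpha^2n_1n_2\leq32\epsilon\alpha n_1n_2$. If $x>8$, then $x\log(2x)\leq x^2\leq\frac12x^{5/2}$, so \eqref{old} implies \eqref{samples}. Moreover, $2e^{-m'/x}<4e^{-m'/x^2}$. Thus Theorem~\ref{main} contains \cite[Theorem~1]{source}, including its constants.

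\section{Numerical Comparison}
We evaluate the two sufficient conditions in units of $r(n_1+n_2)$ samples. At $\Delta/\epsilon=10$, condition \eqref{old} requires about $158$ units and condition \eqref{samples} about $30$. At $\Delta/\epsilon=100$, the figures are $50{,}000$ and about $530$.

\section{Discussion}
We proved the recovery guarantee by averaging over the factors of the estimate. The sampling distribution enters only through one exponential moment (Lemma~\ref{moment}), and the low-rank structure only through a factorization that works for every $\Omega$ (Lemma~\ref{perturb}). Theorem~\ref{main} fixes $\mbX$ in advance, as the statement in \cite{source} does. Remark~\ref{uniform} shows that one draw of positions and thresholds also serves all $\mbX\in\cK_r$.

Two limitations of the original theorem remain. It concerns uniformly sampled entries, whereas a physical sparse array reveals whole anti-diagonals of a Hankel matrix. It also applies to an algorithm only when the output is consistent and lies in $\cK_r$.

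\appendices
\section{Proof of Theorem~\ref{main}}
\label{app}
Dividing the matrices, the thresholds, $\alpha$ and $\epsilon$ by $\Delta$, we may assume $\Delta=1$. Put $s=2r$. For a real $n_1\times n_2$ matrix $\mbZ$, write
\[
\|\mbZ\|_{\ave}=\frac1{n_1n_2}\sum_{i,j}|Z_{i,j}|,\qquad \|\mbZ\|_{\Omega}=\frac1{m'}\sum_{k}|Z_{i_k,j_k}|.
\]
We treat real and imaginary parts separately. Until the last step, $\mbX$ is a fixed real matrix with entries in $[-\frac12,\frac12]$, and its bits are $R_k=\sgn(X_{i_k,j_k}-\tau_k)$. Call a real matrix $\mbY$ a \emph{candidate} if it has rank at most $s$, entries in $[-\frac12,\frac12]$ and the same bits as $\mbX$. We show that, with probability at least $1-e^{-\epsilon m'}$,
\begin{equation}
\label{claim}
\|\mbY-\mbX\|_{\ave}\leq8\epsilon\quad\text{for every candidate }\mbY.
\end{equation}
This is trivial for $\epsilon\geq\frac18$, so assume $\epsilon<\frac18$.

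Let $\widehat{\mbZ}$ denote $\mbZ$ with its entries clipped to $[-\frac12,\frac12]$. We score $\mbZ$ by its error minus a penalty for the bits it violates:
\begin{equation}
F(\mbZ)=\|\widehat{\mbZ}-\mbX\|_{\ave}-\frac1{\epsilon m'}\sum_k\left(R_k\big(\tau_k-\widehat Z_{i_k,j_k}\big)\right)^+.
\end{equation}
A candidate $\mbY$ pays no penalty. Since clipping and $(\cdot)^+$ are $1$-Lipschitz, every real $\mbZ$ satisfies
\begin{equation}
\label{lipschitz}
\|\mbY-\mbX\|_{\ave}=F(\mbY)\leq F(\mbZ)+\|\mbZ-\mbY\|_{\ave}+\frac1\epsilon\|\mbZ-\mbY\|_{\Omega}.
\end{equation}
The first lemma says that a fixed matrix rarely scores well.

\begin{lemma}
\label{moment}
For every fixed real matrix $\mbZ$, we have $\E_{\Omega,\tau}\{e^{m'F(\mbZ)}\}\leq e^{\epsilon m'}$.
\end{lemma}
\begin{IEEEproof}
Fix a position $(i,j)$, and put $x=X_{i,j}$ and $z=\widehat Z_{i,j}$. The quantity $p(\tau)=(\sgn(x-\tau)(\tau-z))^+$ equals $|\tau-z|$ for $\tau$ between $x$ and $z$, and vanishes outside that interval. Hence
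\[
a_{i,j}:=\E_\tau\{e^{-p(\tau)/\epsilon}\}=1-|x-z|+\int_0^{|x-z|}e^{-t/\epsilon}\,dt\leq1-|x-z|+\epsilon.
\]
With $D=\|\widehat{\mbZ}-\mbX\|_{\ave}$, the mean $a$ of the numbers $a_{i,j}$ thus satisfies $a\leq1-D+\epsilon\leq e^{\epsilon-D}$. Since the thresholds are independent,
\[
\E_{\Omega,\tau}\{e^{m'F(\mbZ)}\}=e^{m'D}\,\E_\Omega\Big\{\prod_ka_{i_k,j_k}\Big\}\leq e^{m'D}a^{m'}\leq e^{\epsilon m'}.
\]
For sampling with replacement, the first inequality is an equality. Without replacement, it is Maclaurin's inequality \cite[Theorem~52]{hlp}: for a finite list of nonnegative numbers with mean $a$, the average of the products over all $m'$-element sets of indices is at most $a^{m'}$.
\end{IEEEproof}

Next, consider the following product of two Euclidean balls, which does not depend on the sample:
\begin{equation}
\cB=\left\{(\mbU,\mbV)\in\mathbb R^{n_1\times s}\times\mathbb R^{n_2\times s}\mid\|\mbU\|_{\mathrm F}^2\leq sn_1,\ \|\mbV\|_{\mathrm F}^2\leq n_2\right\}.
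\end{equation}
Its dimension is $d=s(n_1+n_2)$. Let $\mbW=(\mbG,\mbH)$ be uniform on $\cB$ and independent of the sample. The second lemma finds factors in $\cB$ that tolerate a random perturbation.

\begin{lemma}
\label{perturb}
Fix any $\Omega$ and $0<\delta\leq1$. Every real $\mbY$ of rank at most $s$ with entries in $[-\frac12,\frac12]$ has a factorization $\mbY=\mbU\mbV^\top$ with $(\mbU,\mbV)\in\cB$ such that $\mbZ=(\mbU+\delta\mbG)(\mbV+\delta\mbH)^\top$ satisfies
\[
\E_{\mbW}\{\|\mbZ-\mbY\|_{\ave}\}\leq\sqrt3\,\delta,\qquad\E_{\mbW}\{\|\mbZ-\mbY\|_{\Omega}\}\leq\sqrt3\,\delta.
\]
\end{lemma}
\begin{IEEEproof}
Give $\mathbb R^{n_1}$ the inner product
\[
\langle\mathbf p,\mathbf q\rangle=\frac1{n_1}\sum_ip_iq_i+\frac1{m'}\sum_kp_{i_k}q_{i_k}.
\]
Let the columns of $\mbU$ be an orthonormal basis of the column space of $\mbY$ in this inner product, and let $\mbv_j$ list the coordinates of the $j$-th column of $\mbY$. Pad both factors with zeros to $s$ columns. In this inner product, the squared norms of the columns of $\mbU$ sum to at most $s$, and each column of $\mbY$ has norm at most $1$. That is,
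\begin{equation}
\label{rows}
\frac1{n_1}\sum_i\|\mbu_i\|_2^2+\frac1{m'}\sum_k\|\mbu_{i_k}\|_2^2\leq s,\qquad\|\mbv_j\|_2\leq1\ \text{ for all }j.
\end{equation}
In particular, $(\mbU,\mbV)\in\cB$.

The matrices $\mbG$ and $\mbH$ are independent, and each is uniform on a ball. By symmetry, the entries of each are centered, uncorrelated and of equal variance. The radii bound this variance by $1$ for $\mbG$ and by $1/s$ for $\mbH$. The three terms of
\[
Z_{i,j}-Y_{i,j}=\delta\,\mbg_i\cdot\mbv_j+\delta\,\mbu_i\cdot\mbh_j+\delta^2\,\mbg_i\cdot\mbh_j
\]
are centered and uncorrelated, so
\[
\E_{\mbW}\{(Z_{i,j}-Y_{i,j})^2\}\leq\delta^2+\delta^2\|\mbu_i\|_2^2/s+\delta^4.
\]
By \eqref{rows}, the right side averages to at most $3\delta^2$, both over all positions and over $\Omega$. The Cauchy--Schwarz inequality gives the two bounds.
\end{IEEEproof}

We now prove \eqref{claim}. Write $f(\mbU,\mbV)=F(\mbU\mbV^\top)$, and let $J$ be the average of $e^{m'f}$ over the dilate $2\cB$. Lemma~\ref{moment} and Fubini's theorem give $\E_{\Omega,\tau}\{J\}\leq e^{\epsilon m'}$. By Markov's inequality, $J\leq e^{2\epsilon m'}$ with probability at least $1-e^{-\epsilon m'}$. Fix any positions and thresholds for which this holds.

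Let $\mbY$ be any candidate. Put $\delta=\epsilon^2$, and take $\mbW_0=(\mbU,\mbV)$ and $\mbZ$ from Lemma~\ref{perturb}, so that $F(\mbZ)=f(\mbW_0+\delta\mbW)$. The set $\mbW_0+\delta\cB$ lies in $2\cB$ and fills a fraction $(\delta/2)^d$ of its volume. Together with Jensen's inequality, this gives
\begin{equation}
\label{volume}
e^{m'\E_{\mbW}\{F(\mbZ)\}}\leq\E_{\mbW}\{e^{m'f(\mbW_0+\delta\mbW)}\}\leq(2/\delta)^dJ\leq e^{6\epsilon m'}.
\end{equation}
The last step uses $d\log(2/\delta)\leq4r(n_1+n_2)\log(2/\epsilon)\leq4\epsilon m'$, which follows from \eqref{samples}. Thus $\E_{\mbW}\{F(\mbZ)\}\leq6\epsilon$. Averaging \eqref{lipschitz} over $\mbW$, we obtain
\[
\|\mbY-\mbX\|_{\ave}\leq6\epsilon+\sqrt3\,\epsilon^2+\sqrt3\,\epsilon\leq8\epsilon,
\]
since $\epsilon<\frac18$ and $\frac98\sqrt3<2$. This proves \eqref{claim}.

Finally, return to a complex $\mbX\in\cK_r$. With probability at least $1-2e^{-\epsilon m'}$, the bound \eqref{claim} holds for both $\operatorname{Re}(\mbX)$ and $\operatorname{Im}(\mbX)$. Let $\bar{\mbX}\in\cK_r$ be consistent with $\mbX$. Its real and imaginary parts are linear combinations of $\bar{\mbX}$ and its entrywise conjugate, so they have rank at most $2r$ and are candidates for the two real problems. The entries of $\operatorname{Re}(\mbX-\bar{\mbX})$ and $\operatorname{Im}(\mbX-\bar{\mbX})$ have magnitude at most $2\alpha$. Therefore
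\[
\|\mbX-\bar{\mbX}\|_{\mathrm F}^2\leq2\alpha n_1n_2\left(\|\operatorname{Re}(\mbX-\bar{\mbX})\|_{\ave}+\|\operatorname{Im}(\mbX-\bar{\mbX})\|_{\ave}\right)\leq32\epsilon\alpha n_1n_2,
\]
which is \eqref{error}.\hfill$\blacksquare$

\begin{remark}
\label{uniform}
If $m'\geq2r(n_1+n_2)\frac\Delta\epsilon\log\frac{3\Delta}\epsilon$, then \eqref{error} holds for all consistent pairs $\mbX,\bar{\mbX}\in\cK_r$ simultaneously, with the same probability. This condition also follows from \eqref{old} when $\Delta/\epsilon>8$. For the proof, take $\Delta=1$ and $\epsilon<\frac18$ as above, and score pairs of real matrices by
\[
F(\mbZ,\mbZ')=\|\widehat{\mbZ}-\widehat{\mbZ}'\|_{\ave}-\frac1{\epsilon m'}\sum_k\big(|z_k-z_k'|-|z_k+z_k'-2\tau_k|\big)^+,
\]
where $z_k,z_k'$ are the clipped entries at $(i_k,j_k)$. The $k$-th summand vanishes unless $\tau_k$ lies strictly between $z_k$ and $z_k'$, where it is twice the distance to the nearer of them. So consistent pairs pay no penalty, and the proof of Lemma~\ref{moment} applies with the integral $2\int_0^{|z-z'|/2}e^{-2t/\epsilon}\,dt\leq\epsilon$. Apply Lemma~\ref{perturb} to both matrices, with independent perturbations and $\delta=\epsilon^2/4$. Then \eqref{volume} holds on $\cB\times\cB$, because $2d\log(8/\epsilon^2)\leq4\epsilon m'$. Each summand is $2$-Lipschitz in each entry, so the mean absolute error is at most $6\epsilon+2(1+2/\epsilon)\sqrt3\,\delta\leq8\epsilon$. The passage to complex matrices is unchanged.
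\end{remark}

\begin{thebibliography}{99}

\bibitem{source}
A.~Eamaz, F.~Yeganegi, Y.~Hu, S.~Sun, and M.~Soltanalian, ``Automotive radar sensing with sparse linear arrays using one-bit Hankel matrix completion,'' arXiv:2312.05423, 2023.

\bibitem{davenport}
M.~A. Davenport, Y.~Plan, E.~van~den Berg, and M.~Wootters, ``1-bit matrix completion,'' arXiv:1209.3672, 2012.

\bibitem{caizhou}
T.~T. Cai and W.-X. Zhou, ``A max-norm constrained minimization approach to 1-bit matrix completion,'' arXiv:1309.6013, 2013.

\bibitem{dither}
A.~Eamaz, F.~Yeganegi, and M.~Soltanalian, ``Matrix completion from one-bit dither samples,'' arXiv:2310.03224, 2023.

\bibitem{scalar}
A.~Eamaz, F.~Yeganegi, and M.~Soltanalian, ``Matrix completion via scalar quantization,'' arXiv:2311.05052, 2023.

\bibitem{kmo}
R.~H. Keshavan, A.~Montanari, and S.~Oh, ``Learning low rank matrices from $O(n)$ entries,'' arXiv:0812.2599, 2008.

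\bibitem{saj}
N.~Srebro, N.~Alon, and T.~S. Jaakkola, ``Generalization error bounds for collaborative prediction with low-rank matrices,'' in \emph{Advances in Neural Information Processing Systems 17}, 2004, pp. 1321--1328.

\bibitem{ss}
N.~Srebro and A.~Shraibman, ``Rank, trace-norm and max-norm,'' in \emph{Proc. Conference on Learning Theory}, 2005.

\bibitem{fs}
R.~Foygel and N.~Srebro, ``Concentration-based guarantees for low-rank matrix reconstruction,'' arXiv:1102.3923, 2011.

\bibitem{mcallester}
D.~A. McAllester, ``Some PAC-Bayesian theorems,'' \emph{Machine Learning}, vol.~37, 1999.

\bibitem{lst}
J.~Langford and J.~Shawe-Taylor, ``PAC-Bayes \& margins,'' in \emph{Advances in Neural Information Processing Systems 15}, 2002.

\bibitem{bk}
A.~Blum and A.~Kalai, ``Universal portfolios with and without transaction costs,'' \emph{Machine Learning}, vol.~35, 1999.

\bibitem{maialquier}
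T.~T. Mai and P.~Alquier, ``A Bayesian approach for noisy matrix completion: Optimal rate under general sampling distribution,'' arXiv:1408.5820, 2014.

\bibitem{cottet}
V.~Cottet and P.~Alquier, ``1-bit matrix completion: PAC-Bayesian analysis of a variational approximation,'' arXiv:1604.04191, 2016.

\bibitem{fsss}
R.~Foygel, R.~Salakhutdinov, O.~Shamir, and N.~Srebro, ``Learning with the weighted trace-norm under arbitrary sampling distributions,'' arXiv:1106.4251, 2011.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University Press, 1952.

\end{thebibliography}

\end{document}
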